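# Stochastic Gradient/Mirror Descent Beyond the Lazy Regime: Global Convergence with Polynomial Width and Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic descent methods fit over-parameterized networks even when they start far from every interpolating solution. Existing guarantees for general data do not cover this situation. They either scale the model so that the weights barely move, or work at infinite width and assume that the dynamics converge. We prove unconditional polynomial guarantees for two-layer networks in the mean-field (feature-learning) scaling, for separated inputs on a sphere and arbitrary labels. First, plain stochastic gradient descent (SGD) on both layers of a smoothed ReLU network reaches any prescribed loss in polynomially many steps. The number of steps depends only polylogarithmically on the initialization scale, and the width is polynomial when either the separation or the dimension is fixed. In particular, the infinite-width gradient flow drives the square loss to zero at a polynomial rate. Second, we prove polynomial bounds for stochastic mirror descent (SMD) on sharp softplus networks, for a family of potentials that grow faster than a neuron's output. Both results hold for every order of the data within an epoch, without added noise or regularization. The proofs use almost dead neurons, which store the accumulated residual of a single data point and wake up when it sets a record.

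## 1 Introduction

Why do stochastic descent methods find global minima of non-convex training losses, and which minima do they find? For over-parameterized linear models, Azizan & Hassibi (2019) answered both questions for the whole family of SMD algorithms. For nonlinear models they gave a local statement, and argued heuristically that a random initial point is close to the set of interpolating solutions. Azizan, Lale & Hassibi (2019) developed the local theory. Closeness does hold in the kernel scaling, where it gives convergence with polynomial width and time (Jacot et al., 2018; Du et al., 2019; Allen-Zhu et al., 2019). In that scaling, however, training is *lazy*: the network behaves like its linearization (Chizat et al., 2019).

In the *mean-field* scaling, the output is an average over neurons, and the neurons must move however wide the network is. Much less is known here. Chizat & Bach (2018) showed that *if* the infinite-width gradient flow converges, then its limit is a global minimum. Wojtowytsch (2020) and Petit, Poon & Peyré (2026) extended this to further models, but a convergence hypothesis remains. As Chizat & Bach (2020) point out, such results bound neither the number of neurons nor the number of iterations.

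The known quantitative results change the algorithm or restrict the data. Mei et al. (2018) add diffusion noise, and Wei et al. (2019) keep injecting fresh neurons into an infinitely wide network. Chen et al. (2022) assume linearly independent inputs, Boursier et al. (2022) orthogonal inputs, and Dana et al. (2025) weakly correlated inputs in a dimension that is large compared with the sample size. Other works, such as Li, Ma & Zhang (2020), treat particular teachers. There is also an obstruction: from a small initialization, ReLU networks of any width can fail to fit three points (Boursier & Flammarion, 2025).

### 1.1 Our Contribution

We show that smoothing the kink of the ReLU is enough for global convergence, with polynomial bounds. The inputs are separated points on a sphere with a bias coordinate, as in Allen-Zhu et al. (2019). Their number may far exceed the dimension, and the labels are arbitrary.

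- Theorem 3 treats plain SGD on both layers, from an arbitrarily small initialization.
- Theorem 4 treats SMD on softplus networks. It includes plain SGD with fixed output weights.
- Corollary 5 gives unconditional convergence of the loss at infinite width, and Corollary 6 gives implicit regularization at finite width.
- Proposition 7 shows that the smoothing cannot be dropped from Theorem 4.

To our knowledge, these are the first polynomial bounds on both width and time for noiseless mean-field training on data of this generality.

Section 3 describes the mechanism, Section 4 states the main results, and Section 5 draws consequences. The longer proofs are in the appendix.

## 2 Preliminaries

Let $n,d\ge2$. The inputs are $x_i=(\bar x_i,1)/\sqrt2\in\mathbb R^{d+1}$, $i=1,\dots,n$, where $|\bar x_i|=1$ and $|\bar x_i-\bar x_k|\ge\delta$ for $i\ne k$. Thus $|x_i|=1$ and $x_i\cdot x_k\in[0,1]$. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_q$ for the $\ell_q$ norm. The required width will involve

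$$M=\min\left\{6(4n)^{100/\delta^2},\ (24/\delta^2)^d\right\}.$$

This is polynomial in $n$ for fixed $\delta$, and polynomial in $1/\delta$ for fixed $d$. For example, $\delta=1$ holds with high probability for up to $e^{cd}$ uniformly random points.

A network has $N$ neurons $\theta_1,\dots,\theta_N$. Its output on $x_i$ is

$$f_i=\frac1N\sum_{j=1}^N\phi_i(\theta_j).$$

We write $\mathbb E$ for the average over neurons and $\|\theta\|^2=\mathbb E|\theta_j|^2$. We drop the index $j$ when following one neuron.

The loss is $L=\sum_i l_i(f_i)$. Each $l_i\ge0$ is convex, has a 1-Lipschitz derivative, and satisfies $l_i(0)\le1$. This covers the square, Huber and logistic losses with labels $y_i\in[-1,1]$. The *residuals* are $r_i=-l_i'(f_i)$. We use two standard consequences of smooth convexity:

$$|r|^2\le 2L,\qquad \tfrac12|\tilde r-r|^2\le \tilde L-L+r\cdot(\tilde f-f).\tag{1}$$

Fix $Y\ge1$ and any target $y^*\in[-Y,Y]^n$, and put $L^*=\sum_il_i(y_i^*)$. For the square loss, the choice $y^*=y$ gives $Y=1$ and $L^*=0$.

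With the potential $\mathbb E\psi(\theta_j)$, an SMD step on data point $i$ updates all neurons by

$$\nabla\psi(\theta_j^+)=\nabla\psi(\theta_j)+\eta\, r_i\nabla\phi_i(\theta_j).\tag{2}$$

SGD is the case $\psi=\frac12|\theta|^2$. An *epoch* consists of $n$ steps that use each data point once. The order may change between epochs and may be chosen by an adversary.

We assign time $t=m\eta$ to the end of epoch $m$. As $\eta\to0$, the iteration becomes the flow

$$\frac{d}{dt}\nabla\psi(\theta_j)=\nabla g_t(\theta_j),\qquad g_t=\sum_ir_i(t)\phi_i.\tag{3}$$

The *accumulated residual* of point $i$ is $R_i(t)=\int_0^tr_i$.

## 3 Warm-up: Neurons That See a Single Data Point

### 3.1 Dormant Neurons

Suppose a neuron is inactive on all data points except $x_i$. Then (3) reduces to $\frac d{dt}\nabla\psi(\theta)=r_i\nabla\phi_i(\theta)$, so the state of the neuron is a function of $R_i(t)$ alone. This is the simplest instance of a commuting parametrization in the sense of Li, Wang, Lee & Arora (2022). It holds however the rest of the network behaves.

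If the neuron starts where the activation is almost flat, it hardly moves until $R_i$ first reaches a *level* determined by its initial state. We then say that it *wakes*. Until then we call it *dormant*, a word that Kunin et al. (2025) use for neurons of small norm that wait to be activated.

The next lemma, proved in Appendix A, shows that random initialization provides neurons that isolate each data point. Put $c_*=\delta^2/(64\sqrt d)\le 1/20$.

**Lemma 1.** *If $v$ is uniform on the unit sphere of $x_i^\perp$, then with probability at least $1/M$,*

$$v\cdot x_k\le-4c_*\quad\text{for all }k\ne i.\tag{4}$$

### 3.2 Records of the Accumulated Residual

While the loss is large, some accumulated residual keeps setting records. Put $b=\varepsilon/(8nY)$.

**Lemma 2.** *Let $f:[0,T]\to\mathbb R^n$ be continuous, with $|r|_1\le B$. Suppose that*

$$L(t)\ge L^*+\varepsilon/2\ \text{ on }[0,T],\qquad \int_0^Tr\cdot f\,dt\ge-\varepsilon T/4.$$

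*Then for every integrable $Z\ge0$ there are an index $i$, a sign $\nu$ and a time $t_0\in[0,T]$ such that*

$$\nu R_i(t_0)=\max_{t\le t_0}\nu R_i(t),\qquad \nu r_i(t_0)\ge b,\qquad Z(t_0)\le\frac{B}{bT}\int_0^TZ.$$

*Proof.* Convexity gives $L-L^*\le r\cdot(y^*-f)$. Integrating, $R(T)\cdot y^*\ge\varepsilon T/4$, so $\nu R_i(T)\ge2bT$ for some $i$ and $\nu$.

The running maximum of $\nu R_i$ is Lipschitz. Its derivative vanishes away from record times and equals $\nu r_i$ at almost every record time. Let $A$ be the set of record times with $\nu r_i\ge b$. Then $2bT\le bT+B|A|$, so $|A|\ge bT/B$. Choose $t_0\in A$ where $Z$ is at most its mean over $A$. ∎

Both main proofs follow one plan. The total decrease of the loss is bounded, so Lemma 2 gives a record time followed by a long window in which the residuals hardly change. Dormant neurons wake during this window with an output that is positively correlated with the residual. They then grow by more than the available decrease of the loss allows.

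The growth of a small favorable mass is the escape mechanism of Chizat & Bach (2018), which Wei et al. (2019) made quantitative by injecting that mass. The new point here is that the unmodified algorithm supplies the mass itself, in polynomial amounts and at the right times.

## 4 Main Results: Global Convergence in Polynomial Time

### 4.1 Stochastic Gradient Descent on Both Layers

Let $\theta=(a,w)\in\mathbb R\times\mathbb R^{d+1}$ and

$$\phi_i(a,w)=a\,|w|\,\sigma\!\left(\frac{w\cdot x_i}{|w|}\right).\tag{5}$$

For $\sigma(s)=s_+$ this is the usual ReLU neuron. We assume instead that $\sigma$ is convex and vanishes on $(-\infty,0]$, and that for some $K\ge1$,

$$0\le\sigma'\le1,\qquad \sigma'\text{ is }K\text{-Lipschitz},\qquad s^2/K\le\sigma'(s)\le Ks^2\ \text{ on }[0,1].$$

For example, take $\sigma'(s)=\min\{1,(s_+/\tau)^2\}$ with any $\tau\in(0,1]$. Then $K=2/\tau^2$ is admissible and $\sigma$ is within $\tau$ of the ReLU. Smoothing in the angle preserves the homogeneity of the ReLU network.

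The neurons are initialized independently at a scale $\alpha$. The vector $w$ is uniform on the sphere of radius $\alpha$, and $a=\pm\alpha$ has an independent fair sign.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\varepsilon,\alpha,\beta\in(0,1]$ and*

$$Q=\frac{ndKY}{\delta\varepsilon}\log\frac e\alpha .$$

*There is a time $T\le Q^C$ such that, if $N\ge MQ^C/\beta$, the following holds with probability at least $1-\beta$ over the initialization. For every step size $0<\eta\le Q^{-C}$ and every order of the data, SGD on the model (5) satisfies*

$$\boxed{\,L\le L^*+\varepsilon\quad\text{after }\lceil T/\eta\rceil\text{ epochs.}\,}$$

*The gradient flow satisfies the same bound at time $T$. For $N=\infty$ it does so deterministically.*

The proof is in Appendix B. Here $N=\infty$ means that $\mathbb E$ is the expectation over the initial law. The step size and the number of steps do not depend on the width, and their dependence on $\delta$ is polynomial in every dimension.

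The theorem is not a local statement. Since $|f_i|\le\|\theta\|^2/2$, fitting a label $\pm1$ requires $\|\theta\|\ge\sqrt2$. Initially $\|\theta\|=\sqrt2\,\alpha$, and the bounds remain polynomial when $\alpha$ is exponentially small.

### 4.2 Stochastic Mirror Descent on Softplus Networks

We now take a pointwise activation:

$$\phi_i=a\,\sigma(w\cdot x_i),\qquad \sigma(z)=\tau\log(1+e^{z/\tau}).\tag{6}$$

Let $P\in\{1,2\}$ be the number of trained layers. If $P=1$, then $\theta=w$ and the output weights $a$ are fixed independent fair signs. If $P=2$, then $\theta=(a,w)$. The neurons are initialized independently from $\mathcal N(0,\alpha^2I)$, and the potential is

$$\psi(\theta)=\tfrac12|\theta|^2+\tfrac1q|\theta|_q^q .$$

**Theorem 4.** *Let $q\ge2$ and $q>P$. There is a constant $C$, depending only on $q$, with the following property. Let $\varepsilon,\alpha,\beta\in(0,1]$ and*

$$Q=\frac{ndYM}{\alpha\delta\varepsilon},\qquad 0<\tau\le Q^{-C}.$$

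*There is a time $T\le\tau^{-C}$ such that, if $N\ge\tau^{-C}/\beta$, the following holds with probability at least $1-\beta$. For every $0<\eta\le(\tau/N)^C$ and every order of the data, SMD on the model (6) satisfies $L\le L^*+\varepsilon$ after $\lceil T/\eta\rceil$ epochs.*

The proof is in Appendix C. It tracks the Bregman divergence $D_\psi(0,\theta)$ of each neuron, which is the quantity in the identity of Azizan & Hassibi (2019) with the origin as reference point.

With $\tau=Q^{-C}$, the width and the number of steps can be taken polynomial in $Q$. The case $P=1$, $q=2$ is plain SGD with step size $\eta/2$. In that case, replacing the softplus by the ReLU after training changes each output by at most $\tau$, so the learned weights also fit the data in an exact ReLU network. Any $q>2$ allows both layers to be trained.

## 5 Convergence and Implicit Regularization

### 5.1 Infinite Width

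For the model (5), the loss converges without any hypothesis on the trajectory.

**Corollary 5.** *There is an absolute constant $c>0$ such that, for the square loss and every $\alpha\in(0,1]$, the infinite-width gradient flow of the model (5) satisfies $L(t)=O(t^{-c})$.*

*Proof.* With the other parameters fixed, Theorem 3 gives $L\le\varepsilon$ at a time $O(\varepsilon^{-C})$. The loss is non-increasing. ∎

### 5.2 Finite Width

The general results on implicit regularization in homogeneous networks assume that the data have already been fitted. Theorem 3 supplies this hypothesis.

**Corollary 6.** *Take the model (5) with $\sigma$ semialgebraic, and the logistic loss with labels $y_i=\pm1$. Let $N$ be finite and as in Theorem 3, with $\varepsilon=1/4$ and $Y=\log(4n)$. With probability at least $1-\beta$, the gradient flow classifies all points correctly from time $T$ on, and $L(t)\to0$. Moreover, $\theta(t)/\|\theta(t)\|$ converges to the direction of a KKT point of*

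$$\min\|\theta\|^2\quad\text{subject to}\quad y_if_i(\theta)\ge1\ \text{ for all }i.$$

*Proof.* Taking $y^*=Yy$ gives $L(T)\le1/2<\log2$, which forces every margin to be positive.

The remaining claims follow from two theorems about gradient flow on the logistic loss. They apply to locally Lipschitz, homogeneous, semialgebraic networks once $L<\log 2$. Lyu & Li (2020) prove that $L\to0$ and that every limit direction is that of a KKT point. Ji & Telgarsky (2020) prove that the direction converges. ∎

### 5.3 The Role of Smoothing

An exact ReLU neuron is either active or dead, so it cannot be dormant. The next result adapts the failure mechanism of Boursier & Flammarion (2025) to our setting. It is proved in Appendix D.

**Proposition 7.** *Let $\bar x_k=(\cos\frac{2\pi k}5,\sin\frac{2\pi k}5)$ and $y_k=1+\frac14\cos\frac{4\pi k}5$ for $k=1,\dots,5$. Run SGD on the square loss in the setting of Section 4.2, with $P=1$, but with $\sigma(z)=z_+$ and $\sigma'(0)=0$. There are absolute constants $c,\eta_0>0$ such that, for $\eta\le\eta_0$, with probability at least $1-6Ne^{-c/\alpha^2}$, every iterate has $L\ge1/16$.*

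On these five points, the exact ReLU fails at every width that is subexponential in $1/\alpha^2$. An inverse-polynomial smoothing succeeds at a width polynomial in $1/\alpha$.

## 6 Concluding Remarks

For two-layer networks, global convergence of stochastic descent does not require a starting point near an interpolating solution. The results have limitations. We have not optimized the exponents, and in high dimension the width is exponential in $1/\delta^2$. At a fixed finite width, the regression results give accuracy $\varepsilon$ rather than exact interpolation. The sphere and the bias are used to isolate single data points, and the theorems concern the training loss only.

The case $P=q=2$ of Theorem 4 remains open. Theorem 3 handles the corresponding case for the model (5) because those neurons have bounded second derivatives along the trajectory. Non-monotone activations and deeper networks also remain open.

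## References

- Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
- N. Azizan, B. Hassibi. Stochastic gradient/mirror descent: minimax optimality and implicit regularization. ICLR, 2019. arXiv:1806.00952.
- N. Azizan, S. Lale, B. Hassibi. Stochastic mirror descent on overparameterized nonlinear models: convergence, implicit regularization, and generalization. arXiv:1906.03830, 2019.
- E. Boursier, N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. JMLR 26, 2025.
- E. Boursier, L. Pillaud-Vivien, N. Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. NeurIPS, 2022.
- Z. Chen, E. Vanden-Eijnden, J. Bruna. On feature learning in neural networks with global convergence guarantees. ICLR, 2022.
- L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.
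- L. Chizat, F. Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. COLT, 2020.
- L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
- L. Dana, F. Bach, L. Pillaud-Vivien. Convergence of shallow ReLU networks on weakly interacting data. Preprint, 2025.
- S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR, 2019.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
- Z. Ji, M. Telgarsky. Directional convergence and alignment in deep learning. NeurIPS, 2020.
- D. Kunin et al. Alternating gradient flows: a theory of feature learning in two-layer neural networks. arXiv:2506.06489, 2025.
- Y. Li, T. Ma, H. Zhang. Learning over-parametrized two-layer neural networks beyond NTK. COLT, 2020.
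- Z. Li, T. Wang, J. Lee, S. Arora. Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent. arXiv:2207.04036, 2022.
- K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
- S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. PNAS, 2018.
- R. Petit, C. Poon, G. Peyré. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775, 2026.
- C. Wei, J. Lee, Q. Liu, T. Ma. Regularization matters: generalization and optimization of neural nets vs. their induced kernel. NeurIPS, 2019.
- S. Wojtowytsch. On the convergence of gradient descent training for two-layer ReLU-networks in the mean field regime. arXiv:2005.13530, 2020.

# Supplementary Material

## A Proof of Lemma 1

Let $v_i=(\bar x_i,-1)/\sqrt2$ and $d_k=|\bar x_i-\bar x_k|$. Then $v_i$ is a unit vector in $x_i^\perp$, and $v_i\cdot x_k=-d_k^2/4$. Every $v$ within distance $\delta^2/8$ of $v_i$ therefore satisfies (4). The sphere is covered by $(24/\delta^2)^d$ caps of this radius, which gives one of the two bounds.

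For the other, write $v=G/|G|$ with $G$ standard Gaussian in $x_i^\perp$. Decompose $G=G_0v_i+(\bar G,0)$, where $\bar G\perp\bar x_i$. Let $A=\sqrt{2\log(4n)}$.

The variable $\bar G\cdot\bar x_k=\bar G\cdot(\bar x_k-\bar x_i)$ has variance at most $d_k^2$. By a union bound and Markov's inequality, with probability at least $1/2$ we have $\bar G\cdot\bar x_k\le Ad_k$ for all $k$ and $|\bar G|\le2\sqrt d$. Independently, $G_0\in[8A/\delta,\,8A/\delta+1]$ with probability at least $(2\pi)^{-1/2}e^{-50A^2/\delta^2}$.

On these events,

$$G\cdot x_k\le-2Ad_k+Ad_k\le-A\delta,\qquad |G|\le14A\sqrt d/\delta,$$

which implies (4). Their joint probability is at least $\frac16(4n)^{-100/\delta^2}$. ∎

## B Proof of Theorem 3

In this appendix, $X\lesssim X'$ means $X\le Q^{C_0}X'$ for an absolute constant $C_0$. In particular $\log M\lesssim1$. Put

$$\Delta=Q^{C_1},\qquad T=\Delta^4.$$

The constants $C_0$ will not depend on $C_1$. We choose $C_1$ large in terms of them, and then $C$ large in terms of $C_1$. A quantity is *negligible* if it is at most $\eta$ times a fixed power of $T$. The choice of $C$ makes it smaller than any power of $1/T$ that we need.

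**Step 1: reduction to a smooth model.** Let $S(w)=|w|\sigma(s)$, where $u=w/|w|$ and $s=u\cdot x_i$. Then

$$\nabla S=\sigma(s)u+\sigma'(s)(x_i-su),\qquad|\nabla S|\le1,\qquad w\cdot\nabla S=S.$$

A step on point $i$ gives

$$|w^+|^2-(a^+)^2=|w|^2-a^2+\eta^2r_i^2\big(a^2|\nabla S|^2-S^2\big)\ge\big(1-\eta^2r_i^2|\nabla S|^2\big)\big(|w|^2-a^2\big).$$

Hence $|a|\le|w|$ is preserved as long as $\eta|r_i|\le1$.

Multiply each $\phi_i$ by a fixed smooth function of $a/|w|$ that takes values in $[0,1]$, equals $1$ on $[-2,2]$, and vanishes outside $[-3,3]$. The modified $\phi_i$ is positively homogeneous of degree two. Its gradient is $O(|\theta|)$ and is $O(K)$-Lipschitz on the unit sphere. By homogeneity, the gradient is $O(K)$-Lipschitz everywhere.

We analyze the modified model. Step 2 shows that $\eta|r_i|\le1$ up to time $2T$, so its iterates are those of the original model.

**Step 2: SGD as a perturbed flow.** Let $\theta(t)$ interpolate linearly between the ends of epochs. Suppose an epoch starts with $\|\theta\|\le T$. By induction over its steps, $|r_i|\lesssim T^2$ throughout, and each neuron moves by $\lesssim\eta T^2|\theta_j|$. Within the epoch, each $r_i$ therefore changes negligibly, and each $\nabla\phi_i(\theta_j)$ changes by a negligible multiple of $|\theta_j|$. Summing the $n$ updates gives

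$$\dot\theta_j=\nabla g_t(\theta_j)+\xi_j,\qquad|\xi_j|\le\zeta|\theta_j|,\tag{7}$$

with $\zeta$ negligible. Writing $G_j=\nabla g_t(\theta_j)$, we get

$$\dot L=-\mathbb E\,G_j\cdot\dot\theta_j=-\tfrac12\|G\|^2-\tfrac12\|\dot\theta\|^2+\tfrac12\|\xi\|^2.$$

Since $L(0)\lesssim1$, the following bounds hold on $[0,2T]$, with a deterministic $B\ge1$:

$$|r|_1\le B\lesssim1,\qquad\int_0^{2T}\big(\|G\|^2+\|\dot\theta\|^2\big)\lesssim1,\qquad\|\theta\|^2\lesssim T.\tag{8}$$

The last bound follows from the second by Cauchy–Schwarz. It shows that $\|\theta\|$ never reaches $T$, which justifies (7) on the whole interval. Also, $L$ can increase only negligibly.

**Step 3: a quiet window.** Suppose that $L>L^*+\varepsilon$ at some time in $[T,2T]$. Then $L\ge L^*+\varepsilon/2$ on $[0,T]$. Homogeneity gives $\frac d{dt}\|\theta\|^2\le4\,r\cdot f+2\zeta\|\theta\|^2$, so $\int_0^Tr\cdot f\ge-1$.

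Apply Lemma 2 with

$$Z(t)=\|G(t)\|^2+\Delta\int_t^{t+\Delta}\|\dot\theta\|^2.$$

By (8), we obtain $i,\nu,t_0$ with $Z(t_0)\lesssim\Delta^2/T=\Delta^{-2}$. We treat $\nu=1$. The other case follows by changing the signs of $a$ and $r$ in the equations of a neuron.

For $t\in[t_0,t_0+\Delta]$ we have $\|\theta(t)-\theta(t_0)\|^2\le Z(t_0)$. Taylor's inequality gives

$$r(t_0)\cdot\big(f(t)-f(t_0)\big)\le\|G(t_0)\|\,\|\theta(t)-\theta(t_0)\|+O(KB)\|\theta(t)-\theta(t_0)\|^2\lesssim\Delta^{-2}.$$

Combining this with (1),

$$|r(t)-r(t_0)|_1\lesssim1/\Delta\quad\text{on }[t_0,t_0+\Delta].\tag{9}$$

In particular, $r_i\ge b/2$ on this window.

**Step 4: dormant neurons.** Write $w=|w|\big(sx_i+\sqrt{1-s^2}\,v\big)$, with $v$ a unit vector in $x_i^\perp$. For $0<s\le c_*$ define

$$\Psi(s)=\int_s^{c_*}\frac{dz}{\sigma'(z)(1-z^2)},\qquad J(s)=\int_0^s\frac{\sigma(z)\,dz}{\sigma'(z)(1-z^2)}.$$

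Convexity gives $\sigma(z)\le z\sigma'(z)$, so $0\le J\le c_*^2$. Moreover $\Psi(s)\ge(1/s-1/c_*)/K$. Hence, on the set $\{\Psi\le6BT\}$, we have $s\gtrsim1/T$ and $|\Psi'|\lesssim T^2$.

Consider a neuron with $a(0)=\alpha$, with $v(0)$ satisfying (4), and with $s(0)\in(0,c_*)$. Define its level as $\lambda=\Psi(s(0))$, and suppose $\lambda\le3BT$. Follow it as long as

$$s<c_*,\quad\Psi(s)<6BT,\quad|v-v(0)|<c_*,\quad\tfrac\alpha2<|w|<2\alpha,\quad\tfrac12<\tfrac a{|w|}<2.\tag{10}$$

Under (10), $w\cdot x_k/|w|\le c_*-\frac32c_*<0$ for $k\ne i$, so only point $i$ contributes to (7). Also $\frac d{dt}(a^2-|w|^2)=O(\zeta\alpha^2)$, so $a/|w|-1$ is negligible. Up to negligible errors, (7) becomes

$$\dot v=0,\qquad\dot s=r_i\sigma'(s)(1-s^2),\qquad\tfrac d{dt}\log|w|=r_i\sigma(s).$$

Thus $v$, $\Psi(s)+R_i$ and $\log|w|-J(s)$ change only negligibly. Since $|R_i|\le2BT$, the only condition in (10) that can fail first is $s<c_*$. We say that the neuron wakes when it fails. This happens no earlier than the first time $R_i$ reaches $\lambda-1$, and no later than the first time $R_i$ reaches $\lambda+1$.

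At initialization, $s$ and $v$ are independent and $v$ is uniform. The density of $s$ is proportional to $(1-s^2)^{(d-2)/2}$, so it is at least $1/4$ on $(0,c_*)$. Let $m$ be an integer with $1\le m\le2BT$. By Lemma 1, a neuron is of the above kind with level in $[m,m+1)$ with probability $\gtrsim1/(MT^2)$.

Apply Chebyshev's inequality and a union bound over $i,\nu,m$. With probability at least $1-\beta$, each of these classes contains a fraction $\gtrsim1/(MT^2)$ of the neurons. This event depends only on the initialization, and we assume it holds.

The time $t_0$ is a record time, and $R_i$ increases by at least $b\Delta/4\ge6$ during $[t_0,t_0+\Delta/2]$. Therefore one whole class wakes during that interval.

**Step 5: growth.** Take a neuron of this class. Let $\omega=\theta/|\theta|$, and let $h$ be the restriction of $g_{t_0}$ to the unit sphere. When the neuron wakes,

$$h(\omega)=r_i(t_0)\,\sigma(c_*)\frac{a|w|}{|\theta|^2}\ge2\rho_0,\qquad\text{where }\rho_0=b\sigma(c_*)/6\gtrsim1.$$

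By (7), (9) and homogeneity, there is $\kappa\lesssim1/\Delta$ such that, throughout the window,

$$|\dot\omega-\nabla h(\omega)|\le\kappa,\qquad\tfrac d{dt}\log|\theta|\ge2h(\omega)-\kappa.$$

Here $\nabla h$ is the spherical gradient. It follows that $\frac d{dt}h(\omega)\ge|\nabla h|^2-\kappa|\nabla h|\ge-\kappa^2/4$. Since $\kappa^2\Delta\lesssim1/\Delta$, we have $h(\omega)\ge\rho_0$ and $\frac d{dt}\log|\theta|\ge\rho_0$ until the window ends.

Each of these neurons starts growing from norm at least $\alpha/2$, and grows for time at least $\Delta/2$. By (8),

$$T\gtrsim\|\theta(t_0+\Delta)\|^2\gtrsim\frac{\alpha^2e^{\rho_0\Delta}}{MT^2}.$$

Taking logarithms gives $\Delta\lesssim\log\Delta$, which is false for large $C_1$. Hence $L\le L^*+\varepsilon$ on $[T,2T]$.

For the gradient flow, $a^2=|w|^2$ is conserved, and the same proof applies with $\zeta=0$. For $N=\infty$, the flow is a locally Lipschitz differential equation in $L^2$ of the initial law, and the energy bound makes its solution global. The fractions in Step 4 are then the probabilities themselves. ∎

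## C Proof of Theorem 4

Now $X\lesssim X'$ means $X\le Q^{C_0}X'$, with $C_0$ depending only on $q$. The hidden factor never involves $\tau$, $T$ or $N$. Put

$$\gamma=\frac12-\frac{P-1}q>0,\qquad\Delta=\tau^{-2q},\qquad T=\Delta^{2/\gamma}.$$

We choose $C$ last. A quantity is *negligible* if it is at most $\eta$ times a fixed power of $N/\tau$.

The softplus satisfies

$$z_+\le\sigma\le z_++\tau,\qquad\sigma\le\tau e^{z/\tau},\qquad0\le\sigma-z\sigma'\le\tau,$$

$$0<\sigma'\le\min\{1,e^{z/\tau}\},\qquad|(\log\sigma')'|\le1/\tau.$$

The ratio $\chi=\sigma/\sigma'$ has derivative $1-\sigma e^{-z/\tau}/\tau\in[0,1]$, and $0<\chi\le z_++2\tau$.

Let $H=\nabla^2\psi$, which is diagonal and satisfies $H\succeq I$. Write $|\dot\theta|_H^2=\dot\theta^TH\dot\theta$, and put

$$\Phi=D_\psi(0,\theta)=\theta\cdot\nabla\psi-\psi=\tfrac12|\theta|^2+\big(1-\tfrac1q\big)|\theta|_q^q.$$

Then $|\theta|\lesssim\Phi^{1/q}$ and $\theta^TH\theta\le q\Phi$. Along any path $\dot\Phi=\theta^TH\dot\theta$, so Cauchy–Schwarz gives

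$$\dot\Phi^2\le q\,\Phi\,|\dot\theta|_H^2.\tag{11}$$

By Chebyshev's inequality, with probability at least $1-\beta/2$ we have $\mathbb E\Phi(0)\lesssim1$, and hence $L(0)\lesssim1$. We assume this.

**Step 1: SMD as a perturbed flow.** Interpolate the dual variables $\nabla\psi(\theta_j)$ linearly between the ends of epochs. On the set where all $|\theta_j|\le NT+1$, the maps $r_i\nabla\phi_i(\theta_j)$ are bounded and Lipschitz, with constants at most a fixed power of $N/\tau$. The map $(\nabla\psi)^{-1}$ is 1-Lipschitz. So, as long as all $|\theta_j|\le NT$,

$$H\dot\theta_j=\nabla g_t(\theta_j)+\xi_j,\qquad|\xi_j|\le\zeta,\tag{12}$$

with $\zeta$ negligible.

Let $\mathcal D=\mathbb E|\dot\theta|_H^2$. Then $\dot L\le-\mathcal D/2+\zeta^2/2$, and (11) gives $\frac d{dt}\sqrt{\mathbb E\Phi}\le\frac12\sqrt{q\mathcal D}$. Consequently, on $[0,2T]$,

$$|r|_1\le B\lesssim1,\qquad\int_0^{2T}\mathcal D\lesssim1,\qquad\mathbb E\Phi\lesssim T,\tag{13}$$

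with a deterministic $B\ge1$. The last bound gives $|\theta_j|^2\lesssim NT$, which justifies (12) on the whole interval.

For a single neuron write $g=g_t(\theta(t))$. Taking the inner product of (12) with $\theta$, and using $|\sigma-z\sigma'|\le\tau$, gives

$$\dot\Phi=Pg+E,\qquad|E|\le\tau(B|a|+1).\tag{14}$$

**Step 2: a quiet window.** Suppose that $L>L^*+\varepsilon$ at some time in $[T,2T]$. Then $L\ge L^*+\varepsilon/2$ on $[0,T]$.

We have $r\cdot f=\mathbb Eg$. If $P=1$, integrate (14). If $P=2$, use instead that the derivative of $\frac12a^2+(1-\frac1q)|a|^q$ equals $g$ up to a negligible error. In both cases,

$$\int_0^Tr\cdot f\ge-\mathbb E\Phi(0)-\tau(B+1)T\ge-\varepsilon T/4.$$

Lemma 2, with $Z(t)=\int_t^{t+\Delta}\mathcal D$, gives $i,\nu,t_0$ such that

$$\int_{t_0}^{t_0+\Delta}\mathcal D\lesssim\Delta/T.\tag{15}$$

As before, we may assume $\nu=1$.

By (13) and Jensen's inequality, $\|\nabla\phi_k\|\lesssim T^{(P-1)/q}$ for each $k$. Since $|\dot r_k|\le|\dot f_k|\le\|\nabla\phi_k\|\sqrt{\mathcal D}$, we obtain

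$$\int_{t_0}^{t_0+\Delta}|\dot r|_1\lesssim\Delta T^{-\gamma}=1/\Delta.\tag{16}$$

In particular, $r_i\ge b/2$ on the window.

**Step 3: levels.** Put $c=\alpha c_*$ and $p_1=c/4$. Choose $\mu\in(0,1]$ with $\mu\gtrsim1$ such that $\frac\alpha2H^{-1}\succeq\mu I$ on $\{|\theta|\le2\sqrt d+3\}$. Put $z_1=\mu p_1/4$. For large $C$ we have $z_1\ge\sqrt\tau$, so $e^{z_1/(2\tau)}$ exceeds every fixed power of $1/\tau$ that appears below.

Write $w=zx_i+v$ with $v\perp x_i$. Call an initial state *admissible* if:

- $a=1$ when $P=1$, or $a\in[\alpha,2\alpha]$ when $P=2$;
- $\alpha\le|v|\le2\alpha\sqrt d$, and $v/|v|$ satisfies (4);
- $-z_1\le z\le0$.

By Lemma 1, the first two conditions hold with probability $\gtrsim1$, independently of $z$. On the ball of radius $c$ around an admissible state, $a\ge\alpha/2$ and $w\cdot x_k\le-3c$ for all $k\ne i$.

Let $V=\nabla\phi_i/\sigma'(z)$. It equals $ax_i$ if $P=1$, and $(\chi(z),ax_i)$ if $P=2$. As a function of the dual variable, $V$ is $C^1$ and 1-Lipschitz. Let $F_p$ be its flow in the dual variable, and let $\theta^\circ(p)$ be the corresponding primal path from $\theta(0)$.

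On the ball we have $|V|\le3$. Hence $|\theta^\circ(p)-\theta(0)|\le3c/4$ for $|p|\le p_1$. In this range, $z^\circ=w^\circ\cdot x_i$ satisfies $\mu\le dz^\circ/dp\le3$. Define

$$\Psi(p)=\int_0^p\frac{dp'}{\sigma'(z^\circ(p'))},\qquad\lambda=\Psi(p_1).$$

We call $\lambda$ the level of the neuron. The bounds on $dz^\circ/dp$ give

$$z^\circ(p_1)\ge3z_1,\qquad\Psi(-p_1)\le-\tfrac{p_1}2e^{2z_1/\tau}<-3BT.\tag{17}$$

Fix $a$ and $v$, and regard $\lambda$ as a function of $z\in[-z_1,0]$. At $z=0$ we have $\lambda\le2p_1<1$. At $z=-z_1$ we have $\lambda\ge\frac{z_1}6e^{z_1/(2\tau)}>3BT$. Moreover, $z^\circ(p)$ is Lipschitz in $z$ with constant $\lesssim1$, so $\log\lambda$ is Lipschitz with constant $\lesssim1/\tau$.

It follows that, for each integer $1\le m\le2BT$, the set of $z$ with $\lambda\in[m,m+1)$ has Lebesgue measure $\gtrsim\tau/T$. The density of $z$ is at least $1/5$ on $[-z_1,0]$. By Chebyshev's inequality and a union bound over $i,\nu,m$, with probability at least $1-\beta/2$ each such class of admissible neurons contains a fraction $\gtrsim\tau/T$ of the network. We assume this too.

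**Step 4: waking.** For an admissible neuron, put $p(t)=\int_0^tr_i\,\sigma'(w\cdot x_i)\,dt'$. Follow the neuron while $|p|<p_1$ and it remains in its ball. By (12), its dual velocity is $\dot p\,V$ up to an error of size at most $\zeta_1=\zeta+4Be^{-3c/\tau}$.

The curve $F_{-p(t)}(\nabla\psi(\theta(t)))$ therefore has speed at most $e^{p_1}\zeta_1$. Applying $F_{p(t)}$ and then $(\nabla\psi)^{-1}$ gives

$$|\theta(t)-\theta^\circ(p(t))|\le2\zeta_1t.$$

So the neuron does not leave the ball. The Lipschitz bound on $\log\sigma'$ gives

$$\tfrac d{dt}\Psi(p(t))=r_i\big(1+O(\zeta_1T/\tau)\big),$$

and hence $|\Psi(p(t))-R_i(t)|<1$. By (17), $p$ cannot reach $-p_1$.

We say that the neuron wakes when $p$ reaches $p_1$. This happens no earlier than the first time $R_i$ reaches $\lambda-1$, and no later than the first time it reaches $\lambda+1$. Thus every admissible neuron with level in

$$\big[R_i(t_0)+2,\ R_i(t_0)+b\Delta/4-2\big]$$

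wakes during $[t_0,t_0+\Delta/2]$. These neurons form a fraction $\gtrsim\tau\Delta/T$ of the network.

At the waking time, $w\cdot x_i\ge2z_1$ and $a\ge\alpha/2$, and the other data points contribute exponentially little to $g$. Hence $g\ge b\alpha z_1/4$. The value $\Phi_1$ of $\Phi$ at this time satisfies $1\lesssim\Phi_1\lesssim1$.

**Step 5: growth.** For such a neuron consider $\rho=g/\Phi^{P/q}$, an analogue of the normalized margin of Lyu & Li (2020). At the waking time, $\rho\ge4\rho_0$ for some $\rho_0\gtrsim1$. We claim that $\rho\ge2\rho_0$ and $\Phi\ge\Phi_1$ until the window ends.

While these inequalities hold, $|E|\lesssim\tau\Phi^{(P-1)/q}$ and $|\phi_k|\lesssim\Phi^{P/q}$. So (14) gives

$$\dot\Phi\ge\rho_0\Phi^{P/q}>0.\tag{18}$$

By (12), $\dot g=|\dot\theta|_H^2-\xi\cdot\dot\theta+\sum_k\dot r_k\phi_k$. Using (11) and (14), we get

$$\dot\rho=\Phi^{-P/q}\Big(\dot g-\frac{Pg\,\dot\Phi}{q\Phi}\Big)\ge\Phi^{-P/q}\Big(\frac{E\,\dot\Phi}{q\Phi}-\xi\cdot\dot\theta+\sum_k\dot r_k\phi_k\Big).$$

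The total contribution of the first term is, in absolute value, $\lesssim\tau\int\Phi^{-1-1/q}\dot\Phi\lesssim\tau$. That of the second is negligible. That of the third is $\lesssim1/\Delta$ by (16). For large $C$ their sum is less than $\rho_0$, which proves the claim.

By (18), $\Phi\gtrsim\Delta$ at the end of the window. By (11) and (18),

$$|\dot\theta|_H^2\ge\frac{\dot\Phi^2}{q\Phi}\ge\frac{\rho_0}P\,\frac d{dt}\Phi^{P/q}.$$

Each of these neurons therefore has $\int_{t_0}^{t_0+\Delta}|\dot\theta|_H^2\gtrsim\Delta^{1/q}=\tau^{-2}$. Averaging over the network and comparing with (15),

$$\frac\Delta T\gtrsim\int_{t_0}^{t_0+\Delta}\mathcal D\gtrsim\frac{\tau\Delta}T\cdot\tau^{-2}.$$

This says that $1/\tau\lesssim1$, which is false for $\tau\le Q^{-C}$ with $C$ large. Hence $L\le L^*+\varepsilon$ on $[T,2T]$. ∎

## D Proof of Proposition 7

With the stated probability, $|w_j(0)|\le10^{-4}$ for all $j$. Assume this, and let $t_1$ be the first end of an epoch after time $1/200$.

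**Up to time $t_1$.** By induction over the steps, $|w_j|\le0.05$ and $r_k\in[0.7,1.3]$. In particular $L\ge1/16$. All inner products $x_i\cdot x_k$ exceed $0.095$. So a step on a point where a neuron is active moves *all* of its preactivations by at least $0.06\eta$, in the direction of the sign of $a$.

At time $t_1$, every negative neuron is therefore inactive on all five points. Every positive neuron is either inactive on all five points or has all preactivations at least $2\cdot10^{-4}$. Inactive neurons never move again.

**After time $t_1$.** Let $\mu$ be the fraction of active neurons. If $\mu=0$, the output stays zero and we are done. Otherwise, let $X$ have rows $x_k^T$. While the active neurons remain active on all points, they share a common displacement $u$ from their positions at time $t_1$. The output is then $f=X(w_0+\mu u)$, for a fixed vector $w_0$ with $|w_0|\le0.05$.

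We have $X^TX=\operatorname{diag}(\frac54,\frac54,\frac52)$ and $y=Xw_*+y^\perp$. Here $w_*=(0,0,\sqrt2)$, $X^Ty^\perp=0$ and $|y^\perp|^2=5/32$. The gradient flow for $u$ has the solution

$$u(t_1+t)=\mu^{-1}\big(I-e^{-\mu tX^TX}\big)(w_*-w_0).$$

Its third coordinate is at least the norm of the first two, so $x_k\cdot u\ge0$ for all $k$ and $t$.

An epoch of SGD and the flow over time $\eta$ both differ by $O(\mu\eta^2)$ from one full gradient step. That step contracts distances by the factor $1-5\mu\eta/4$. Hence SGD stays within $O(\eta)$ of the flow at all times. For small $\eta_0$, the active neurons thus remain active on all points forever.

The output therefore stays in the range of $X$, and $L\ge|y^\perp|^2/2\ge1/16$. ∎
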